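# The Optimal Constant Regret of Linear Contextual Bandits with Diverse Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Yang and Shen (2020) showed that a reward gap and diverse contexts keep the expected regret of a linear contextual bandit bounded over time. We determine the best possible bound up to logarithmic factors. With $K$ arms, dimension $d$, unit norm bounds, gap $\Delta$ and diversity $\lambda$, it is

$$\tilde\Theta\left(\frac K\Delta\min\left\{d,\ \frac1{\Delta\sqrt\lambda}\right\}\right).$$

The lower bound holds already for finitely many equally likely contexts. The upper bound is attained by a polynomial-time algorithm that knows neither the horizon, the gap nor the context distribution. For two arms, a constant gap and diversity of the largest possible order, the optimal regret is $\tilde\Theta(\sqrt d)$, with no sparsity assumption. On the same class, LinUCB has regret $\Omega(d)$ for every regularizer and every nondecreasing sequence of confidence widths.

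## 1 Introduction

A recommender that serves many kinds of users learns about an item whenever it shows that item to a user who likes it. If those users are varied enough, the item eventually needs no deliberate exploration. Wu, Yang and Shen (2020) made this precise for linear contextual bandits with one parameter vector per arm. They proved that their algorithm LinUCB-d, a reformulation of LinUCB, has expected regret bounded by a constant.

Once the regret is bounded, the size of the constant is the remaining question. Consider two arms, a constant gap and $4d$ equally likely contexts, where each arm is optimal on an orthonormal basis of features. The bound of Wu et al. is $\tilde O(d^3)$, and the later analysis of Papini et al. (2021) gives $\tilde O(d^2)$. There are $2d$ unknown coordinates, so one might expect the answer to be of order $d$.

We show that it is $\tilde\Theta(\sqrt d)$. The learner can test a direction at a constant cost, or wait about $d$ rounds until exploitation reveals that direction for free. A parameter of bounded norm has a constant component along only a few orthogonal directions. It therefore pays to test only the directions that occur with frequency above $1/\sqrt d$. The difficulty is that the free observations arrive only when the learner pulls the right arm, so its own errors can withhold the information it is waiting for.

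This paper makes three contributions.

First, we prove a lower bound for all algorithms in terms of the number of arms, the dimension, the norm bounds, the gap, the diversity and the horizon (Theorem 1).

Second, we give an algorithm that matches it up to logarithmic factors (Theorem 2). The main step bounds the number of directions that the learner's errors can withhold. This yields a contraction for the regret of successive frames.

Third, we show that no choice of regularizer and nondecreasing confidence width lets LinUCB reach this rate (Theorem 3).

## 2 Problem Formulation

There are $K\ge2$ arms with unknown parameters $\theta(a)\in\mathbb R^d$. In round $t$ the learner sees a context $c_t$, pulls an arm $a_t$ and receives

$$y_t=r(a_t,c_t)+\eta_t,\qquad r(a,c)=\theta(a)^\top x(a,c).$$

The feature map $x$ is known. Let $a^*(c)$ be the best arm under $c$, and let $g(a,c)=r(a^*(c),c)-r(a,c)$. The expected regret is $\mathbb E R_T=\mathbb E\sum_{t\le T}g(a_t,c_t)$. Let $\mathcal F_t$ contain everything that happens before $y_t$ is revealed, including the learner's random choices.

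**Assumption 1.**

1. **Bounded parameters:** $\|\theta(a)\|_2\le s$ and $\|x(a,c)\|_2\le l$, with $s$ and $l$ known.
2. **Minimum reward gap:** $g(a,c)\ge\Delta>0$ whenever $a\ne a^*(c)$.
3. **Subgaussian noise:** $\mathbb E[e^{u\eta_t}\mid\mathcal F_t]\le e^{u^2/2}$ for all real $u$.
4. **Stochastic contexts:** $c_t$ has law $\nu$ and is independent of the past.
5. **Diverse contexts:** for some $\lambda>0$ and every arm $a$,
$$\mathbb E_{c\sim\nu}\big[x(a,c)x(a,c)^\top\mathbf 1\{a^*(c)=a\}\big]\succeq\lambda I.$$

This is the model of Wu et al., with the amount of diversity made explicit. Taking traces and summing over arms gives $\lambda\le l^2/(Kd)$.

Wu et al. measure diversity by a number $\lambda_0$ and by $\delta=l\sqrt{d/\lambda_0}$. For each arm they take a matrix $\Phi_a$ of $d$ features at which that arm is optimal, with $\lambda_{\min}(\Phi_a^\top\Phi_a)\ge\lambda_0$. Their two settings translate as follows.

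- With $n$ equally likely contexts, Assumption 1.5 holds with $\lambda=\lambda_0/n$.
- In their general setting, arm $a$ is optimal on $d$ disjoint sets of contexts, each of probability at least $p$. The features in the $i$th set lie within $\frac12\sqrt{\lambda_0/d}$ of the $i$th column of $\Phi_a$. The conditional mean features then form a matrix with least singular value at least $\sqrt{\lambda_0}/2$. By Jensen's inequality, Assumption 1.5 holds with $\lambda=p\lambda_0/4$.

Our results use the quantities

$$T_\star=\frac{l^2}{\lambda\Delta^2},\qquad d_T=\min\Big\{d,\ ls\sqrt{\min\{T,T_\star\}}\Big\}.$$

Roughly, $T_\star$ is the time an optimal player needs to estimate any given mean reward to accuracy $\Delta$.

We assume $ls\le1$, so that mean rewards lie in $[-1,1]$. A remark in Section 5 treats larger values. The symbols $\lesssim$ and $\gtrsim$ hide universal constants, and a tilde hides powers of $\log(e+T_\star)$.

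Replacing $(x,\theta)$ by $(x/l,l\theta)$ changes neither $T_\star$ nor $d_T$. In the algorithm and in all proofs we therefore take $l=1$ and $s\le1$.

## 3 Algorithm

Stack the arm parameters into $\vartheta\in\mathbb R^D$, where $D=Kd$. Let $\phi(a,c)$ contain $x(a,c)$ in block $a$ and zeros elsewhere. Put $S=s\sqrt K$ and $\phi^*(c)=\phi(a^*(c),c)$. Then

$$r=\vartheta^\top\phi,\quad \|\phi\|_2\le1,\quad \|\vartheta\|_2\le S,\quad |r|\le s\le\min\{1,S\},\quad \mathbb E[\phi^*\phi^{*\top}]\succeq\lambda I. \tag{1}$$

Time is divided into frames $k=1,2,\dots$, and frame $k$ consists of stages $j=1,\dots,k$. Stage $j$ of frame $k$ uses

$$N=2^k,\quad L_k=\log\big(2K(1+S^2)8^k\big),\quad \epsilon_j=s2^{-j},\quad h=\frac{2L_k}{\epsilon_j^2},\quad M=\frac{2hS^2}{\epsilon_j^2}.$$

Both $h$ and $M$ are at least one.

Each stage keeps its own sums $G=\sum\phi_t\phi_t^\top$ and $z=\sum y_t\phi_t$ over the rounds it records, where $\phi_t=\phi(a_t,c_t)$. It regularizes them in two ways:

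$$V=S^{-2}I+G,\qquad W=hI+G.$$

A feature $\phi$ is *certain* if $\phi^\top V^{-1}\phi\le1/h$, and *uncertain* otherwise. The predicted reward at $\phi$ is

$$\hat r=\begin{cases}\phi^\top V^{-1}z&\text{if $\phi$ is certain},\\ \phi^\top W^{-1}z&\text{if $\phi$ is uncertain}.\end{cases}\tag{2}$$

**Algorithm 1: Elimination with thinned probing**

Set $\pi_0\equiv1$. In each frame $k$, set $A_0(\cdot)\equiv[K]$ and run the following steps for $j=1,\dots,k$.

1. Reset $G$, $z$ and a counter $Q$ to zero.
2. *Free phase.* For $N$ rounds, pull $\pi_{k-1}(c_t)$ and record the round.
3. *Probing phase.* For $N$ rounds, let $U_t$ be the set of arms in $A_{j-1}(c_t)$ whose features are uncertain.
   - If $U_t\neq\emptyset$, then with probability $KM/(KM+Q)$ make a *probe*: pull a uniformly random arm of $U_t$, record the round and increase $Q$ by one.
   - If no probe is made, pull $\pi_{k-1}(c_t)$ and record nothing.
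4. Choose one of the $N$ rounds of the probing phase uniformly at random. Let $\hat r_j$ be the predictor (2) as it stood at the start of that round. Define
$$A_j(c)=\Big\{a\in A_{j-1}(c):\ \hat r_j(a,c)\ge\max_{b\in A_{j-1}(c)}\hat r_j(b,c)-4\epsilon_j\Big\}.$$

At the end of the frame, let $\pi_k(c)$ be the first arm in $A_k(c)$.

The sets $A_j(c)$ are evaluated only at observed contexts, so the algorithm runs in polynomial time.

Call stage $j$ *accurate at* $c$ if $|\hat r_j(a,c)-r(a,c)|\le2\epsilon_j$ for all $a\in A_{j-1}(c)$. Let $Q_{k,j}$ be the number of probes in the stage. The following fact is proved in Appendix A.

**Proposition 1.** *For a context $c\sim\nu$ independent of the run,*

$$\mathbb P(\text{stage $j$ of frame $k$ is not accurate at }c)\le\frac{2\,\mathbb EQ_{k,j}}{2^k}+8^{-k}.$$

**Remark.** The proposition charges prediction errors to probes, even though most uncertain features may never be probed. The heavy regularizer in $W$ makes the noise small at every feature. It also creates bias, but at most $M$ probes can meet a large bias, and $M$ does not depend on $d$. The probing probability is chosen to balance these errors against the number of probes.

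## 4 Analysis: Lower Bound

**Theorem 1.** *Let $K,d\ge2$, $0<\Delta\le ls/4$, $n\ge2Kd$, $0<\lambda_0\le l^2$ and $\lambda=\lambda_0/n$. For every algorithm and horizon $T$, there is an instance satisfying Assumption 1 on which*

$$\mathbb ER_T\gtrsim\min\Big\{\Delta T,\ \frac{Kd_T}{\Delta}\Big\}.$$

*The instance has $n$ equally likely contexts, standard Gaussian noise, and diversity at least $\lambda_0$ in the sense of Wu et al. The algorithm may know $T$, $\Delta$ and $\nu$.*

The theorem covers every $\lambda\le l^2/(2Kd)$, which is the whole feasible range up to a factor of two.

### 4.1 Sketch of the Proof of Theorem 1

The full proof is in Appendix B. We use $Kd$ contexts to guarantee diversity. In $T_\star$ rounds they supply only a constant amount of information about a change of order $\Delta$ in one coordinate. The other contexts fall into $m$ types, each of which tests one coordinate. For each type, one arm may be better than a known default arm.

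Testing every arm on every type costs about $Km/\Delta$. The norm bound allows each arm to be the hidden best arm on about $(ls/\Delta)^2$ types. Missing these until time $T_\star$ costs about $K(ls/\Delta)^2\cdot\Delta T_\star/m$. The two costs agree at $m\approx ls\sqrt{T_\star}$, and the dimension requires $m<d$.

## 5 Analysis: Upper Bound

**Theorem 2.** *Let $\iota=\log(e+T_\star)$. Under Assumption 1, Algorithm 1 satisfies, for every $T$,*

$$\mathbb ER_T\lesssim\frac K\Delta\min\Big\{d\,\iota^4,\ ls\sqrt{\min\{T,T_\star\}}\ \iota^{5/2}\Big\}.$$

Under the conditions of Theorem 1, the two bounds match up to logarithms for every $T\ge Kd_T/\Delta^2$. In high dimension the optimal regret grows like $\sqrt T$ until about time $T_\star$ and then levels off. Taking $T$ large gives the optimal constant.

**Corollary 1.** *For the parameters in Theorem 1,*

$$\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \sup_T\ \mathbb ER_T=\tilde\Theta\left(\frac K\Delta\min\Big\{d,\ \frac{l^2s}{\Delta\sqrt\lambda}\Big\}\right)=\tilde\Theta\left(\frac K\Delta\min\Big\{d,\ \frac{ls\,\delta}{\Delta}\sqrt{\frac nd}\Big\}\right).$$

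*The instances may range over all those satisfying Assumption 1, or only over those with $n$ equally likely contexts and diversity at least $\lambda_0$.*

For comparison, Theorem 1 of Wu et al. gives $Kdn^2+dn(K+\delta^2)/\Delta^2$ up to a logarithm. In their general setting, our upper bound holds with $n$ replaced by $4/p$.

### 5.1 Sketch of the Proof of Theorem 2

The full proof is in Appendix C. Let $X_k$ measure the expected cost of the probes in frame $k$. There are three steps.

1. By Proposition 1, the regret is controlled by $\sum_k kX_k$ (Lemma 4).
2. The decreasing probing probability gives a dimension-free bound on $X_k$ of order $2^{k/2}$. A determinant argument gives a second bound, linear in $d$ (Lemma 3(a,b)).
3. If $\pi_{k-1}$ errs with probability $q$, the free phase leaves only about $q/\lambda$ directions poorly covered. Once the frames are longer than about $T_\star$, the number of probes is governed by these directions alone (Lemma 3(c)). Since $q$ is itself controlled by $X_{k-1}$, we obtain $X_k\le X_{k-1}/4+4^{-k}$ (Lemma 5).

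Step 3 does not need the least eigenvalue of the design to be large. A direct guarantee of that property would require $q\lesssim\lambda$. An error rate of order $t^{-1/2}$ reaches this level only at $t\approx\lambda^{-2}$, when the regret is already of order $1/\lambda\ge Kd$.

**Remark.** The proof uses only (1) and Assumptions 1.2–1.4. It therefore also covers a single shared parameter under the diversity condition of Hao et al. (2020), with the bound (11).

If $ls>1$, divide the rewards by $ls$ before running the algorithm. The bound of Theorem 2 is then multiplied by at most $(ls)^2$, with $\iota=\log(e+l^2s^2T_\star)$. We do not claim that this factor is optimal.

## 6 Comparison with LinUCB

For $\rho>0$ and a deterministic sequence $0\le\alpha_1\le\alpha_2\le\cdots$, LinUCB pulls the arm with the largest index

$$\hat\theta_t(a)^\top x(a,c_t)+\alpha_t\|x(a,c_t)\|_{V_t(a)^{-1}}.$$

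Here $V_t(a)$ is $\rho I$ plus the Gram matrix of the past pulls of arm $a$, and $\hat\theta_t(a)$ is the corresponding ridge estimate. Ties are broken uniformly at random. This family includes the greedy rule, and it includes LinUCB-d by Appendix B of Wu et al.

**Theorem 3.** *Let $d\ge2$, $K=2$, $l=s=1$, $\Delta=1/16$ and $\lambda=1/(4d)$. For every $\rho$ and $(\alpha_t)$, which may depend on $d$, there is an instance satisfying Assumption 1 with $4d$ equally likely contexts on which LinUCB has $\mathbb ER_{2d}\gtrsim d$.*

On this class, Algorithm 1 has regret $O(\sqrt d\log^{5/2}d)$ at all horizons.

LinUCB gives every untested coordinate the same bonus, however often that coordinate occurs. A large bonus makes it test many rare coordinates, and a small bonus lets it overlook a frequent one. Appendix D gives the proof.

## 7 Related Work

Bounded regret under diversity was established by Wu et al. (2020) and, for a shared parameter, by Hao et al. (2020). Papini et al. (2021) sharpened the analysis of LinUCB to order $D^2/\Delta$, up to logarithms and norm factors.

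Tirinzoni et al. (2022) obtain constant regret from any no-regret algorithm by adding a test that ends exploration. Their bound on the time at which this happens is at least of order $\lambda^{-2}\ge D^2$. Even a dimension-free $\sqrt T$ base algorithm therefore gives a bound of order at least $D$ by that route. We know of no earlier horizon-independent bound in this model that is sublinear in the dimension.

Goldenshluger and Zeevi (2013) and Bastani et al. (2021) use diversity to obtain logarithmic regret under a margin condition. High-dimensional results rely on further structure, such as sparsity (Bastani and Bayati, 2020) or conditions on the covariance spectrum (Komiyama and Imaizumi, 2023), and their bounds grow with the horizon. For ordinary bandits with free observations, Degenne et al. (2018) showed that the constant regret is logarithmic in the inverse rate of those observations. Our lower bound shares their idea of stopping before the free data become informative.

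Without a gap or diversity, the dimension-free regret is of order $T^{3/4}$ (Abe et al., 2003; Foster and Rakhlin, 2020). Hiding a better arm in one of many contexts is a known way to force $\sqrt T$ regret despite a gap (Foster and Rakhlin, 2020; Foster et al., 2021). Theorem 1 extends that construction to many hidden pairs under norm and diversity constraints.

The algorithm combines several known devices. Balancing random probes against a mistake bound comes from apple tasting (Helmbold et al., 2000). Elimination across accuracy scales comes from Auer (2002) and Chu et al. (2011). The determinant potential (Abbasi-Yadkori et al., 2011), the ridge potential in Lemma 1 and the use of a random iterate are standard. The main new step in the upper bound is the count of poorly covered directions and the contraction it gives.

## 8 Conclusions

We determined, up to logarithmic factors, the smallest constant regret that context diversity can guarantee. It depends on the smaller of the dimension and $ls\sqrt{T_\star}$. When the second quantity is smaller, an optimal learner leaves most directions to be revealed by exploitation, and LinUCB can lose a polynomial factor.

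We have not determined the exact logarithmic factors. They cannot all be removed: inequality (6) with $m=d-1$ gives regret of order at least $(Kd/\Delta)\log(1/\lambda)$ as $\lambda\to0$. The optimal dependence on $ls$ when $ls$ is large also remains open.

# Supplementary Material

## A Proof of Proposition 1

Fix a frame and a stage, and write $\epsilon=\epsilon_j$. In a given state of the stage, call a feature $\phi$ *misjudged* if it is uncertain and $|h\,\phi^\top W^{-1}\vartheta|>\epsilon$.

**Lemma 1.** *At most $M$ probes of the stage use a misjudged feature.*

*Proof.* The potential $\Psi=h^2\vartheta^\top W^{-1}\vartheta$ is nonnegative and starts at no more than $hS^2$. By the Sherman–Morrison formula, recording $\phi$ decreases it by

$$\frac{(h\,\phi^\top W^{-1}\vartheta)^2}{1+\phi^\top W^{-1}\phi}.$$

The denominator is at most $1+1/h\le2$. A misjudged feature thus decreases $\Psi$ by at least $\epsilon^2/2$. ∎

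Call a round $t$ of the probing phase *bad* if some arm in $A_{j-1}(c_t)$ has a misjudged feature.

**Lemma 2.** *The expected number of bad rounds is at most $2\,\mathbb EQ_{k,j}$.*

*Proof.* Let $B_t$ indicate a bad round, and let $I_t$ indicate a probe of a misjudged feature. Let $Q_t$ be the counter at the start of round $t$, and put $q_t=KM/(KM+Q_t)$. Then

$$B_t=B_tq_t+\frac{B_tq_t}{K}\cdot\frac{Q_t}{M}.$$

Given the past and $c_t$, a probe occurs with probability at least $B_tq_t$, and $I_t=1$ with probability at least $B_tq_t/K$. Hence

$$\mathbb E\sum_tB_t\le\mathbb EQ_{k,j}+\frac1M\,\mathbb E\sum_tI_tQ_t\le2\,\mathbb EQ_{k,j}.$$

The last step uses $Q_t\le Q_{k,j}$ and Lemma 1. ∎

*Proof of Proposition 1.* The context of each round is independent of the state at its start. By Lemma 2, the probability that some arm of $A_{j-1}(c)$ is misjudged in the randomly chosen state is at most $2\,\mathbb EQ_{k,j}/N$.

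Now fix an arm $a$ and put $\phi=\phi(a,c)$. In the chosen state, let $(\Sigma,\rho)=(V,S^{-2})$ if $\phi$ is certain, and $(\Sigma,\rho)=(W,h)$ otherwise. In both cases $\phi^\top\Sigma^{-1}\phi\le1/h$. Summing over recorded rounds,

$$\hat r_j(a,c)-r(a,c)=-\rho\,\phi^\top\Sigma^{-1}\vartheta+\sum_t(\phi^\top\Sigma^{-1}\phi_t)\,\eta_t. \tag{3}$$

If $\phi$ is certain, the first term has absolute value at most

$$S^{-2}\|\phi\|_{V^{-1}}\|\vartheta\|_{V^{-1}}\le h^{-1/2}\le\epsilon.$$

If $\phi$ is uncertain and not misjudged, the bound $\epsilon$ holds by definition.

For the second term, let $\mathcal H$ be generated by the history before the stage, all contexts and random numbers of the stage, and $c$. The rewards of a stage do not affect its actions, so the coefficients in (3) are $\mathcal H$-measurable. Later contexts, later random numbers and $c$ are independent of $(\mathcal F_t,\eta_t)$. Thus $\eta_t$ remains 1-subgaussian given $\mathcal F_t\vee\mathcal H$.

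The squared coefficients sum to $\phi^\top\Sigma^{-1}G\Sigma^{-1}\phi\le1/h$. Given $\mathcal H$, the second term therefore exceeds $\epsilon$ in absolute value with probability at most $2e^{-h\epsilon^2/2}=2e^{-L_k}$. A union bound over the arms adds $2Ke^{-L_k}\le8^{-k}$. ∎

## B Proof of Theorem 1

### B.1 Construct the Instances

Let $H=\min\{T,\lceil T_\star\rceil\}$. Expected regret is nondecreasing in time, so it suffices to bound $\mathbb ER_H$. Fix an integer $1\le m\le d-1$. There are two kinds of contexts.

- There is one *spanning context* for each $(a,i)\in[K]\times[d]$. In it, arm $a$ has feature $\sqrt{\lambda_0}\,\mathbf e_i$ and all other arms have feature $-\mathbf e_d$.
- The other $n-Kd$ contexts are *test contexts*, divided as evenly as possible into $m$ types. In type $i$, each arm $a<K$ has feature $\mathbf e_i$, and arm $K$ has feature $(2\Delta/s)\mathbf e_d$.

Since $n-Kd\ge n/2\ge m$, each type has probability at least $1/(4m)$.

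Put $\kappa=\lfloor s^2/(8\Delta^2)\rfloor\ge s^2/(16\Delta^2)$. Call $Z\subseteq[K-1]\times[m]$ *admissible* if each type occurs in at most one pair and each arm in at most $\kappa$ pairs. Define

$$\theta_Z(a)=\frac s2\,\mathbf e_d+2\Delta\sum_{i:(a,i)\in Z}\mathbf e_i .$$

Then $\|\theta_Z(a)\|_2^2\le s^2/4+4\Delta^2\kappa\le s^2$.

In the spanning context $(a,i)$, arm $a$ has nonnegative mean reward and the others have mean reward $-s/2$. This gives both the gap and the required diversity. In a test context, arm $K$ has mean reward $\Delta$, at most one arm has mean reward $2\Delta$, and the rest have mean reward zero. With independent standard Gaussian noise, Assumption 1 holds for every admissible $Z$.

### B.2 Compare Neighboring Instances

Call $\omega=(a,i)\notin Z$ *addable* if $Z\cup\{\omega\}$ is admissible. Under $Z$, let $u_Z(\omega)$ be the expected number of rounds $t\le H$ of type $i$ with $a_t=a$. Let $v_Z(\omega)$ be the expected number of rounds $t\le H$ of type $i$ with $a_t\ne a$. The terms below count disjoint sets of suboptimal pulls, so

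$$\mathbb E_ZR_H\ge\Delta\sum_{\omega\text{ addable}}u_Z(\omega)+\Delta\sum_{\omega\in Z}v_Z(\omega). \tag{4}$$

Fix an addable $\omega=(a,i)$. Write $Z'=Z\cup\{\omega\}$, $u=u_Z(\omega)$ and $v=v_{Z'}(\omega)$. The two instances differ only when arm $a$ is pulled in type $i$ or in the spanning context $(a,i)$. By the chain rule, the laws of the first $H$ rounds satisfy

$$\mathrm{KL}(\mathbb P_Z\,\|\,\mathbb P_{Z'})\le2\Delta^2u+2\Delta^2\lambda H\le2\Delta^2u+3.$$

The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $E$ (Lattimore and Szepesvári, 2020, Theorem 14.2). Apply it to $\{a_t=a\}$, given that $c_t$ is a particular context of type $i$. This conditioning does not change the law of the earlier rounds. Summing over such contexts and over $t$ gives

$$u+v\ge\frac{H}{8m}\,e^{-3-2\Delta^2u}.$$

Set

$$w=\min\Big\{\frac1{4K},\frac{\kappa}{4m}\Big\},\qquad \Lambda=\frac{w\Delta^2H}{2e^3m},\qquad \xi=2\Delta^2u.$$

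Since $w\le1/2$,

$$u+wv\ge\frac u2+w(u+v)\ge\frac{\xi+\Lambda e^{-\xi}}{4\Delta^2}\ge\frac{\log(1+\Lambda)}{4\Delta^2}. \tag{5}$$

The last step holds because $\log(1+\Lambda)\le\log(e^\xi+\Lambda)\le\xi+\Lambda e^{-\xi}$.

### B.3 Average over the Instances

Give each admissible set a probability $\mu(Z)$ proportional to $w^{|Z|}$. Deleting a pair preserves admissibility, so $\mu(\omega\in Z)\le w$ for every $\omega$.

A pair $(a,i)$ fails to be addable only if type $i$ already occurs in $Z$ or arm $a$ occurs $\kappa$ times. The first event has probability at most $Kw\le1/4$. By Markov's inequality, the second has probability at most $mw/\kappa\le1/4$. So at least $(K-1)m/2$ pairs are addable on average.

Average (4) over $\mu$. In its second sum, write each set containing $\omega$ as $Z\cup\{\omega\}$ with $\omega$ addable to $Z$. This set has probability $w\mu(Z)$. By (5),

$$\sum_Z\mu(Z)\,\mathbb E_ZR_H\ge\Delta\sum_Z\mu(Z)\sum_{\omega\text{ addable}}\big[u_Z(\omega)+w\,v_{Z\cup\{\omega\}}(\omega)\big]\ge\frac{(K-1)m}{8\Delta}\log(1+\Lambda).$$

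Using $\log(1+bx)\ge b\log(1+x)$ for $b\in[0,1]$, some admissible $Z$ has

$$\mathbb E_ZR_H\gtrsim\frac{Km}{\Delta}\log\left(1+\min\Big\{\frac{\Delta^2H}{Km},\ \frac{s^2H}{m^2}\Big\}\right). \tag{6}$$

Choose $m=\min\{d-1,\lceil s\sqrt H\rceil\}$, so that $m\ge d_T/2$. Since $\log(1+x)\ge\frac12\min\{1,x\}$,

$$\mathbb E_ZR_H\gtrsim\min\Big\{\frac{Km}\Delta,\ \Delta H,\ \frac{Ks^2H}{m\Delta}\Big\}.$$

If $s\sqrt H\ge1$, the third term is at least a quarter of the first. Otherwise $m=1$, and the third term is at least the second. Finally, either $H=T$ or $\Delta H\ge1/(\lambda\Delta)\ge Kd/\Delta$. This proves Theorem 1. ∎

## C Proof of Theorem 2

We work under (1), which implies $\Delta\le2s\le2$, $D\le1/\lambda$ and $T_\star\ge1/4$. Let $J$ be the least $j$ with $8\epsilon_j<\Delta$. Then $J\ge1$ and

$$\epsilon_J\ge\frac\Delta{16},\qquad \sum_{j=1}^J\frac1{\epsilon_j}\le\frac{32}\Delta,\qquad \sum_{j\ge1}\epsilon_j\le1. \tag{7}$$

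With $c\sim\nu$ independent of the run, define

$$X_k=\sum_{j=1}^{\min\{k,J\}}\epsilon_j\,\mathbb EQ_{k,j},\qquad \gamma_k=\mathbb E\,g(\pi_k(c),c).$$

### C.1 Bound the Number of Probes

**Lemma 3.** *In stage $j$ of frame $k$, the number of probes $Q=Q_{k,j}$ satisfies:*

- *(a) $\mathbb EQ\le\sqrt{2KMN}$.*
- *(b) $Q\le2hDL_k$.*
- *(c) If $N\lambda\ge16h$, then $\displaystyle\mathbb EQ\le\frac{16hL_k}{\lambda\Delta}\,\gamma_{k-1}+NDe^{-N\lambda/8}$.*

*Proof.* (a) When the counter equals $q$, the expected increase of its square in one round is at most $(2q+1)KM/(KM+q)\le2KM$. Hence $\mathbb EQ^2\le2KMN$.

(b) Let $V_0$ be the value of $V$ after the free phase. Let $\mu_i\ge S^{-2}$ be its eigenvalues, with orthonormal eigenvectors $u_i$. Let $P$ be the sum of $\phi_t\phi_t^\top$ over the probes, and put $p_i=u_i^\top Pu_i$. Then $\sum_ip_i\le Q\le N$.

Each probe uses an uncertain feature, so it multiplies $\det V$ by at least $1+1/h\ge e^{1/(2h)}$. Hadamard's inequality in the basis $(u_i)$ gives

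$$\frac{Q}{2h}\le\log\frac{\det(V_0+P)}{\det V_0}\le\sum_{i=1}^D\log\Big(1+\frac{p_i}{\mu_i}\Big). \tag{8}$$

Every summand is at most $\log(1+NS^2)\le L_k$. This proves (b).

(c) Let $G^*$ be the sum of $\phi^*(c_t)\phi^*(c_t)^\top$ over the free phase. Let $F$ be the part of this sum from rounds with $\pi_{k-1}(c_t)\ne a^*(c_t)$. Then

$$V_0\succeq G^*-F,\qquad \mathbb E\operatorname{tr}F\le N\gamma_{k-1}/\Delta.$$

We use the matrix Chernoff bound (Tropp, 2012): if independent positive semidefinite $D\times D$ matrices have norm at most one and expected sum at least $bI$, then their sum has an eigenvalue below $b/2$ with probability at most $De^{-b/8}$. Thus $G^*\succeq(N\lambda/2)I$ except with probability $De^{-N\lambda/8}$.

On this event, $\mu_i<N\lambda/4$ implies $u_i^\top Fu_i\ge N\lambda/4$. There are at most $4\operatorname{tr}F/(N\lambda)$ such indices, and each contributes at most $L_k$ to (8). All other indices together contribute at most $4Q/(N\lambda)\le Q/(4h)$. Rearranging (8) gives

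$$Q\le\frac{16hL_k\operatorname{tr}F}{N\lambda}.$$

Off the event, use $Q\le N$. Taking expectations proves (c). ∎

Parts (a) and (b), together with (7), give

$$X_k\le\frac{128}{\Delta}\min\Big\{DL_k^2,\ S\sqrt{KL_k2^k}\Big\}. \tag{9}$$

### C.2 Bound the Regret by the Probes

**Lemma 4.** *For every $k\ge1$,*

$$2^k\gamma_k\le8\cdot\mathbf 1\{k<J\}+32X_k+16\cdot4^{-k}.$$

*If round $T$ lies in frame $k_T$, then $\mathbb ER_T\lesssim J^2+\sum_{k\le k_T}kX_k$.*

*Proof.* Fix a frame $k$ and a context $c$. Suppose stages $1,\dots,i$ are accurate at $c$. By induction, $a^*(c)$ survives each of them, since its prediction is within $4\epsilon_j$ of the largest one in stage $j$. Every arm in $A_i(c)$ then has gap at most $8\epsilon_i$. This bound also holds for $i=0$.

It follows that, for $0\le j\le k$ and $a\in A_j(c)$,

$$g(a,c)\le8\epsilon_j\mathbf 1\{j<J\}+16\sum_{i=1}^{\min\{j,J\}}\epsilon_i\,\mathbf 1\{\text{stage $i$ is not accurate at }c\}. \tag{10}$$

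Indeed, if all stages in the sum are accurate, the gap is at most $8\epsilon_{\min\{j,J\}}$. When $j\ge J$ this is below $\Delta$, so the gap is zero. Otherwise, let $i$ be the first inaccurate stage. Then $a\in A_{i-1}(c)$, and its gap is at most $8\epsilon_{i-1}=16\epsilon_i$.

By Proposition 1, the last term of (10) has expectation at most $2^{-k}(32X_k+16\cdot4^{-k})$ at an independent context. Taking $j=k$ proves the first claim.

A probe in stage $j$ pulls an arm of $A_{j-1}(c_t)$, so (10) applies with $j-1$. Its first term is $16\epsilon_j\mathbf 1\{j\le J\}$, which we charge to each probe. We charge its last term to all $2^k$ rounds of the probing phase, whose contexts are independent of the earlier stages. The probes of frame $k$ thus have expected regret at most

$$16X_k+k(32X_k+16\cdot4^{-k}).$$

All other rounds of the frame follow $\pi_{k-1}$. Their expected regret is at most $2k2^k\gamma_{k-1}$. Sum over frames, using the first claim and $\gamma_0\le2$. ∎

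### C.3 Bound the Late Frames

Let $k_0$ be the least $k\ge1$ with $2^k\ge2^{18}L_k^2T_\star$. Then $k_0\ge16$. Since $L_{k+1}/L_k\le1+1/k$, the defining inequality holds for all $k\ge k_0$. Also $2^J\le16/\Delta\le32T_\star$, so $J\le k_0-1$.

**Lemma 5.** *For $k\ge k_0$, we have $X_k\le\frac14X_{k-1}+4^{-k}$.*

*Proof.* For $j\le J$, (7) gives $h\le2^9L_k/\Delta^2$. Also $N\lambda\ge2^{18}L_k^2/\Delta^2$, so Lemma 3(c) applies. Multiply its bound by $\epsilon_j$ and sum over $j\le J$. By (7),

$$X_k\le\frac{2^{10}L_k^2}{\lambda\Delta^2}\,\gamma_{k-1}+2^kDe^{-2^k\lambda/8}\le2^{k-8}\gamma_{k-1}+2^kDe^{-2^k\lambda/8}.$$

Since $k-1\ge J$, Lemma 4 bounds the first term by $\frac14X_{k-1}+\frac124^{-k}$.

For the second term, $D\le4T_\star\le2^k$ and $2^k\lambda/8\ge2^{13}L_k^2\ge4k$. It is therefore at most $4^ke^{-4k}\le\frac124^{-k}$. ∎

### C.4 Combine the Bounds

Iterating Lemma 5 gives $X_k\le4^{-(k-k_0+1)}X_{k_0-1}+k4^{-k}$ for $k\ge k_0$. Hence $\sum_{k\ge k_0}kX_k\lesssim k_0X_{k_0-1}+1$. With $k_1=\min\{k_T,k_0-1\}$, Lemma 4 yields

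$$\mathbb ER_T\lesssim J^2+\sum_{k\le k_1}kX_k.$$

Put $\bar\iota=\log\big(K(1+S^2)(e+T_\star)\big)$. By minimality, $2^{k_0-1}<2^{18}L_{k_0-1}^2T_\star$. Since $L_k\le kL_1$, this gives $k_0\lesssim\bar\iota$, and hence $J\lesssim\bar\iota$ and $L_{k_0}\lesssim\bar\iota$. The frame lengths give $2^{k_T}\le2T$. Therefore $2^{k_1}\lesssim\bar\iota^{\,2}\min\{T,T_\star\}$.

Summing (9), we obtain

$$\mathbb ER_T\lesssim\frac1\Delta\min\Big\{D\,\bar\iota^{\,4},\ S\sqrt{K\min\{T,T_\star\}}\ \bar\iota^{\,5/2}\Big\}. \tag{11}$$

The term $J^2$ is absorbed because $D/\Delta\ge1/2$, $S/\Delta\ge1/2$ and $\min\{T,T_\star\}\ge1/4$.

In the model of Section 2, $D=Kd$ and $S\sqrt K=Ks$. Moreover $S^2\le K\le4T_\star$, so $\bar\iota\lesssim\iota$. This proves Theorem 2. ∎

## D Proof of Theorem 3

Use the $2d$ spanning contexts of Appendix B with $\lambda_0=1$, together with $2d$ test contexts specified below. Let $\theta(2)=\mathbf e_d/2$ and let the noise be standard Gaussian. In both cases below, $\theta(1)$ has nonnegative entries, last entry $1/2$ and norm at most one. The spanning contexts thus have gap at least $1/2$ and give $\lambda=1/(4d)$.

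Every feature is a multiple of a coordinate vector, so the Gram matrices are diagonal. Put $b_t=\alpha_t/\sqrt\rho$. For $i<d$, the index of arm 1 at $\mathbf e_i$ equals $b_t$ until it is first pulled with that feature.

Let $v_t$ be the sum of the squared last coordinates of the features with which arm 2 was pulled before round $t$. We can generate the noise so that the corresponding feature-weighted noise sum is $B(v_t)$. Here $B$ is a standard Brownian motion independent of the contexts and the tie-breaking.

All nonzero last coordinates will have absolute value at least $1/8$. The event

$$\mathcal E=\{|B(v)|\le v/4\ \text{ for all }v\ge1/64\}$$

has a universal positive probability, equal by time inversion to $\mathbb P(\sup_{u\le64}|B(u)|\le1/4)$. On $\mathcal E$, the index of arm 2 at a feature $\beta\mathbf e_d$ with $\beta>0$ is

$$\beta\Big(\zeta_t\bar y_t+b_t\sqrt{1-\zeta_t}\Big),\qquad\text{where }\zeta_t=\frac{v_t}{\rho+v_t}\text{ and }\bar y_t\in\Big[\frac14,\frac34\Big]. \tag{12}$$

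**Case 1: $b_d\ge1/4$.** Take $\theta(1)=\mathbf e_d/2$. Divide the test contexts into $d-1$ types, with at most four contexts per type. In type $i$, arm 1 has feature $\mathbf e_i$ and arm 2 has feature $\mathbf e_d/8$. Arm 2 is better by $1/16$.

Let $d<t\le2d$. On $\mathcal E$, (12) bounds the index of arm 2 in a test context by $(3/4+b_t)/8\le b_t/2$. So LinUCB errs if $c_t$ has a type $i$ for which $\mathbf e_i$ has never been offered to arm 1.

At most five contexts offer $\mathbf e_i$ to arm 1. This event therefore has probability at least

$$\frac12\Big(1-\frac5{4d}\Big)^{2d}\ge\frac12\Big(\frac38\Big)^4.$$

It depends only on the contexts, so it is independent of $\mathcal E$. Summing over $t$ gives $\mathbb ER_{2d}\gtrsim d$.

**Case 2: $b_d<1/4$.** Take $\theta(1)=\mathbf e_d/2+3\mathbf e_1/4$. In every test context, arm 1 has feature $\mathbf e_1$ and arm 2 has feature $\mathbf e_d$. Arm 1 is better by $1/4$.

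If $c_1$ is a test context, the two indices tie, and arm 2 is pulled with probability $1/2$. Then $\zeta_t>0$ in all later rounds. On $\mathcal E$, for $2\le t\le d$, the index of arm 2 in a test context is at least

$$\zeta_t/4+b_t(1-\zeta_t)>b_t.$$

So, up to round $d$, LinUCB errs in every test context until the spanning context $(1,1)$ arrives.

Fix $t\le d$. Consider the event that $c_1$ and $c_t$ are test contexts, the first tie goes to arm 2, and $(1,1)$ does not arrive in between. It has probability at least $\frac18\cdot\frac34$ and is independent of $\mathcal E$. Summing over $t$ gives $\mathbb ER_{2d}\ge\mathbb ER_d\gtrsim d$. ∎
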